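# A SHARP DIMENSION-FREE LIMIT ON IMPROVING SAMPLE AVERAGE APPROXIMATION FOR REGULAR STOCHASTIC MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many samples any method can save over Sample Average Approximation (SAA) for regular stochastic mathematical programs with complementarity constraints. Samples are i.i.d., and accuracy is measured in the local asymptotic minimax sense at confidence $1-\alpha$, where $\alpha\le 1/16$. The target is either a weak stationary point described by a strongly regular system with $k$ biactive pairs, in which case we put $M=2^k$, or the optimal value of a program with $M$ nondegenerate minimizers. On every such problem, no estimator reduces the sample size by a factor larger than $O(\sqrt{K/\log K})$, where $K=2+\log M/\log(1/\alpha)$. The constant is absolute. For both targets we construct programs on which this order is attained by an explicit correction of SAA.

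*Mathematics subject classification:* 90C15, 90C33, 62C20.

*Key words:* Complementarity constraints, Sample average approximation, Biactive set, Local minimax lower bound.

## 1. Introduction

We study the Stochastic Mathematical Program with Complementarity Constraints (SMPCC)

$$\min_{x\in\mathcal X}\ \mathbb E[f(x,\xi)]\quad\text{s.t.}\quad 0\le \mathbb E[F(x,\xi)]\perp\mathbb E[G(x,\xi)]\ge0, \tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ is compact, $F$ and $G$ take values in $\mathbb R^m$, and $\xi$ has law $P$. The SAA method replaces $P$ by the empirical law of an i.i.d. sample $\xi^1,\dots,\xi^N$.

The model is due to Birbil, Gürkan and Listes [4]. Meng and Xu [18] established exponential convergence of SAA weak stationary points under lower-level strict complementarity (LSC) and nonsingularity of a KKT matrix $W$. They also proposed regularized and smoothed versions of SAA, used them to estimate the optimal value, and asked what remains true without LSC. Liu, Xu and Ye [16] and Liu, Xu and Lin [15] later proved exponential convergence under other conditions. These results bound the error of particular methods from above. They do not say how much better another method could be.

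When the target depends smoothly on $P$, SAA is locally asymptotically minimax; see Duchi and Ruan [10] and Davis, Drusvyatskiy and Jiang [9]. In (1.1), smoothness can be lost in two ways: an index may be biactive, or several branches may tie for the optimum. The first order expansion is then piecewise linear [14, 20]. For nondifferentiable targets, Hirano and Porter [12] rule out regular estimators, and Takatsu and Kuchibhotla [21] give local minimax lower bounds. Substituting the sample mean is known to be suboptimal for some particular functionals, including the $\ell_1$ norm [6] and the Euclidean norm [7]. Recent studies of the limits of SAA concern finite-sample behavior in convex optimization [13] and regret in linear stochastic optimization [23]. To our knowledge, none of these works determines the largest possible gain over SAA in terms of the number of linear pieces.

We determine this gain up to absolute constants. Suppose that the expansion has $M$ convex pieces, and put

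$$L=\log(1/\alpha),\qquad K=2+\frac{\log M}{L}. \tag{1.2}$$

Theorem 3.1 shows that no estimator saves more than a factor $O(\sqrt{K/\log K})$ in asymptotic sample size, and Theorem 4.1 shows that this order is attained. At a fixed confidence level, and under the regularity assumptions of Section 2, the outcome is as follows.

| Target | Largest saving over SAA |
|---|---|
| Weak stationary point under the hypotheses of [18] | $1$ (classical) |
| Strongly regular point with $k\ge2$ biactive pairs | $\Theta(\sqrt{k/\log k})$ |
| Optimal value, $m\ge2$ constraints, at most one minimizer per branch | $\Theta(\sqrt{m/\log m})$ |

The bound holds problem by problem. It involves neither condition numbers nor the dimension of the noise. This matters in the last row, where the expansion can be nonlinear in $2^m-1$ independent directions.

The main new step is Lemma 3.4. It shows that if some estimator is accurate, then linearity on convex pieces allows part of the noise covariance to be removed with little loss of SAA bias. Its proof combines Caffarelli's contraction theorem [5], a martingale embedding of the kind used in [11], and an information inequality.

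Section 2 states the assumptions and reduces the question to a Gaussian one. Section 3 proves the lower bound, and Section 4 constructs the examples.

## 2. Preliminaries

Vector norms are Euclidean. The letter $Z$, with or without a subscript, denotes a standard Gaussian vector independent of the other variables present. Throughout, $0<\alpha\le1/16$, so that $L\ge4\log2$.

### 2.1. The accuracy of an estimator

A constant estimator is perfect at a single law, so a meaningful comparison must allow small changes of $P$. For bounded measurable $g$ with $\mathbb E[g(\xi)]=0$, and for large $N$, let

$$dP_{g,N}=(1+g/\sqrt N)\,dP .$$

Let $\theta(P')\in\mathbb R^q$ be the target when $\xi$ has law $P'$. An *estimator* $T=(T_N)$ is any sequence of measurable, possibly randomized, functions of the sample. Its *radius* is

$$\rho_\alpha(T)=\inf\Big\{r>0:\ \limsup_{N\to\infty}P_{g,N}^{\otimes N}\big(\sqrt N\,\|T_N-\theta(P_{g,N})\|>r\big)\le\alpha\ \text{ for every } g\Big\}.$$

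In this sense $T$ needs about $\rho_\alpha(T)^2/\epsilon^2$ samples for a small accuracy $\epsilon$. Ratios of squared radii are therefore ratios of sample sizes. We write $\hat\theta=(\hat\theta_N)$ for the SAA estimator, which is $\theta$ evaluated at the empirical law, and set $\hat\theta_N=0$ when this is undefined.

Let $\mathcal P_M$ be the class of continuous maps $\Phi:\mathbb R^p\to\mathbb R^q$, with $p$ and $q$ arbitrary, such that $\mathbb R^p$ is a disjoint union of at most $M$ convex cones on each of which $\Phi$ agrees with a linear map. The cones need not be closed or contain the origin. Such maps are Lipschitz and positively homogeneous.

**Definition 2.1.** The target has an *$M$-piece expansion* if there are $\Phi\in\mathcal P_M$ and a random vector $\eta(\xi)$ with mean zero and identity covariance such that

$$\sqrt N\,\big(\theta(P_{g,N})-\theta(P)\big)\to\Phi(\mathbb E[g\eta])\quad\text{for every } g, \tag{2.1}$$

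$$\sqrt N\,\big(\hat\theta_N-\theta(P)\big)=\Phi(Y_N)+o_P(1),\qquad Y_N=N^{-1/2}\sum_{i=1}^N\eta(\xi^i). \tag{2.2}$$

### 2.2. Stationary points and optimal values

We describe a weak stationary point $x^*\in\operatorname{int}\mathcal X$ by a system

$$\mathbb E[\Psi^0(w,\xi)]=0,\qquad 0\le\mathbb E[\Psi^1(w,\xi)]\perp\mathbb E[\Psi^2(w,\xi)]\ge0. \tag{2.3}$$

Here $w\in\mathbb R^l$ consists of $x$ and possibly some multipliers, $\Psi^0$ has $l-k$ components, and $\Psi^1,\Psi^2$ have $k$ components each. Put $\Psi=(\Psi^0,\Psi^1,\Psi^2)$.

**Assumption 2.1.** *The vector $\Psi(w^*,\xi)$ has mean zero and finite variance. Near $w^*$, the map $\Psi(\cdot,\xi)$ is $C^1$ and its Jacobian is dominated by an integrable function. Let $A^0,A^1,A^2$ be the expected Jacobians at $w^*$. For $J\subset\{1,\dots,k\}$, form $W_J$ by appending to $A^0$, for $i=1,\dots,k$, the $i$-th row of $A^2$ if $i\in J$ and the $i$-th row of $A^1$ otherwise. All $\det W_J$ have the same nonzero sign.*

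The determinant condition is Robinson's strong regularity [19]. The target $\theta(P')$ is the $x$-part of the solution of (2.3) near $w^*$ under $P'$. Given the smoothness and moment conditions, the following cases are covered.

(i) *The setting of [18, Theorem 3.1].* Take $k=0$ and let (2.3) be the KKT system of the active constraints. Its Jacobian is the matrix $W$ of [18].

(ii) *Square programs, $n=m$, whose branch Jacobians at $x^*$ have determinants of one nonzero sign.* Take $w=x$. Let $(\Psi^1,\Psi^2)$ be the biactive pairs and $\Psi^0$ the other active constraints. Nearby feasible points are weakly stationary, because their active gradients span $\mathbb R^n$. Example 5.2 of [18] violates LSC and is of this type with $k=1$.

(iii) *Strongly stationary points under MPEC-LICQ at which each biactive index has a positive multiplier.* Keep the biactive constraints with zero multiplier as inequalities, and impose the other active constraints as equalities. If this nonlinear program satisfies the strong second order sufficient condition, its KKT system is strongly regular [19].

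In each case $k$ is at most the number of biactive indices. For the optimal value we impose the conditions of [18] at every minimizer.

**Assumption 2.2.** *The functions $f,F,G$ are $C^2$ in $x$. They and their first two derivatives are dominated on $\mathcal X$ by an integrable function. Problem (1.1) has exactly $M$ global minimizers $x^1,\dots,x^M$, all in $\operatorname{int}\mathcal X$. Each is weakly stationary, satisfies LSC and has a nonsingular matrix $W$. At these points, $f,F,G$ and their gradients have finite variance.*

If $\mathcal X$ is convex, the expected constraints are affine and the expected objective is strictly convex, then each branch contains at most one minimizer, and $M\le2^m$.

The next expansions are of a standard type [14, 20]. We give the proof because we need to count the pieces.

**Proposition 2.1.** *Under Assumption 2.1, the stationary point has a $2^k$-piece expansion. Under Assumption 2.2, the optimal value has an $M$-piece expansion.*

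*Proof.* For $v=(v^0,v^1,v^2)$ consider

$$A^0u+v^0=0,\qquad 0\le A^1u+v^1\perp A^2u+v^2\ge0 .$$

In the variable $z=A^1u+v^1$, this is a linear complementarity problem whose principal minors are $\det W_J/\det W_\emptyset>0$. It therefore has a unique solution $u=U(v)$ [8, Theorem 3.3.7].

Let $U_J(v)$ be the linear map that solves the equations of branch $J$. The support of $z$ equals $J$ exactly when

$$(A^1U_J(v)+v^1)_i>0\quad(i\in J),\qquad (A^2U_J(v)+v^2)_i\ge0\quad(i\notin J).$$

These convex cones partition the space, and $U=U_J$ on their closures. Hence $U\in\mathcal P_{2^k}$. Let $\Lambda>0$ be a Lipschitz constant of $U$.

Let $A$ stack $A^0,A^1,A^2$, and put $e(u)=\mathbb E_{P'}[\Psi(w^*+u,\xi)]-Au$. Then $w^*+u$ solves (2.3) under $P'$ if and only if $u=U(e(u))$. Take $P'$ to be $P_{g,N}$ or the empirical law. In both cases the expected Jacobians converge uniformly near $w^*$, almost surely in the second case. For large $N$, the map $U\circ e$ is thus a $\frac12$-contraction of a fixed small ball. Its fixed point satisfies

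$$\|u\|\le2\Lambda\|e(0)\|,\qquad \|u-U(e(0))\|\le\Lambda\|e(u)-e(0)\|=o(\|u\|).$$

Write $\Psi(w^*,\xi)=R\eta(\xi)$ with $\eta$ standardized. Then $\sqrt N e(0)$ equals $R\,\mathbb E[g\eta]$ or $RY_N$. This gives (2.1) and (2.2), with $\Phi(h)$ the $x$-part of $U(Rh)$.

Now let Assumption 2.2 hold. The case $k=0$ gives locally unique KKT points $x^j(P')=x^j+O(N^{-1/2})$, where orders are in probability for the empirical law. They are feasible by LSC. By compactness and uniform convergence, every global minimizer under $P'$ eventually lies near some $x^j$. There the active gradients are independent, so the minimizer is a KKT point whose multipliers are close to the multipliers $(\lambda^j,\mu^j)$ of $x^j$. It therefore equals $x^j(P')$.

Put $\mathcal L_j=f-(\lambda^j)^TF-(\mu^j)^TG$. At $x^j(P')$ the objective equals $\mathbb E_{P'}[\mathcal L_j]$. The gradient of this function tends to zero uniformly on the segment from $x^j$ to $x^j(P')$. Hence

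$$\theta(P')=\min_j\mathbb E_{P'}[\mathcal L_j(x^j,\xi)]+o(N^{-1/2}).$$

Writing $\mathcal L_j(x^j,\xi)-\theta(P)=\langle a_j,\eta(\xi)\rangle$, we obtain $\Phi(h)=\min_j\langle a_j,h\rangle$. Classifying $h$ by its first minimizing index gives at most $M$ convex cones. ∎

### 2.3. The Gaussian limit

For a possibly randomized rule $S$, define

$$r_\alpha(S)=\inf\{r>0:\ \mathrm{Prob}(\|S(h+Z)-\Phi(h)\|>r)\le\alpha\ \text{ for all }h\in\mathbb R^p\}.$$

The following is the usual Hájek–Le Cam reduction [22, Chapters 6–8].

**Proposition 2.2.** *Let the target have an $M$-piece expansion.*

*(a) If $\sqrt N(T_N-\theta(P))=S(Y_N)+o_P(1)$ with $S$ continuous, then $\rho_\alpha(T)=r_\alpha(S)$. In particular, $\rho_\alpha(\hat\theta)=r_\alpha(\Phi)$.*

*(b) For every estimator $T$ there is a randomized rule $S$ with $r_\alpha(S)\le\rho_\alpha(T)$.*

*Proof.* The log-likelihood ratio of $P_{g,N}^{\otimes N}$ to $P^{\otimes N}$ is $\Delta_N-\frac12\mathbb E[g^2]+o_P(1)$, where $\Delta_N=N^{-1/2}\sum_i g(\xi^i)$. The laws are therefore contiguous. By Le Cam's third lemma, $Y_N$ converges in law under $P_{g,N}$ to $h+Z$, where $h=\mathbb E[g\eta]$.

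Every $h$ arises in this way. Indeed, a vector $u$ orthogonal to all $\mathbb E[g\eta]$ has $\langle u,\eta\rangle=0$ a.s., so $u=0$. Part (a) now follows from (2.1) and the portmanteau theorem.

For (b), regard $V_N=\sqrt N(T_N-\theta(P))$ as a point of the one-point compactification of $\mathbb R^q$. Along a subsequence, $(V_N,Y_N)$ converges in law under $P$ to some $(V,Y)$. Let $S(y)$ have the conditional law of $V$ given $Y=y$, with $\infty$ replaced by $0$.

Fix $\rho_\alpha(T)<r<r'$. For each $g$, pass to a further subsequence on which $\Delta_N$ converges jointly with this pair, to $\Delta$ say. The third lemma and the portmanteau theorem give

$$\mathbb E\Big[e^{\Delta-\mathbb E[g^2]/2}\,\mathbf 1\{\|V-\Phi(\mathbb E[g\eta])\|\le r\}\Big]\ge1-\alpha .$$

Fix $h$ and let $g\to\langle h,\eta\rangle$ in $L^2(P)$. The pair $(Y,\Delta)$ is Gaussian and $\mathbb E(\Delta-\langle h,Y\rangle)^2\to0$. So the $L^1$ distance between the exponential weight and $e^{\langle h,Y\rangle-\|h\|^2/2}$ tends to zero. It follows that $\mathrm{Prob}(\|S(h+Z)-\Phi(h)\|\le r')\ge1-\alpha$. ∎

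## 3. A Lower Bound for All Estimators

Fix $\Phi\in\mathcal P_M$, a randomized rule $S$ and a finite number $r>r_\alpha(S)$. We shall bound $r_\alpha(\Phi)$ in terms of $r$.

We write $\mathrm{KL}$ for relative entropy and $\mathcal I$ for mutual information. Three standard facts about a standard Gaussian vector $X$ will be used [2].

* *Poincaré inequality.* $\operatorname{Var}\psi(X)\le\mathbb E\|\nabla\psi(X)\|^2$.
* *Concentration.* A $\sigma$-Lipschitz function of $X$ exceeds its mean by more than $\sigma\sqrt{2L}$ with probability at most $\alpha$.
* *Contraction of information.* If $s\ge1$ and $X_s=s^{-1}X+(1-s^{-2})^{1/2}Z$, with $Z$ independent of $(X,\zeta)$, then
$$\mathcal I(X_s;\zeta)\le s^{-2}\,\mathcal I(X;\zeta). \tag{3.1}$$

The last fact is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup, applied to the conditional laws of $X$ given $\zeta$.

We first show that the fluctuation of SAA around its mean is of optimal order.

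**Lemma 3.1.** *If $\Phi(h)=Ah$ on a cone with nonempty interior, then*

$$\mathrm{Prob}(\|AZ\|>r)\le\alpha. \tag{3.2}$$

*Moreover, $\Phi$ is $(r/\sqrt L)$-Lipschitz, and for every $h$,*

$$\mathrm{Prob}\big(\|\Phi(h+Z)-\mathbb E\Phi(h+Z)\|>3r\big)\le\alpha. \tag{3.3}$$

*Proof.* Let $h_0$ be interior to the cone, and give $h$ the prior $\mathcal N(th_0,\tau^2I)$. As $t\to\infty$, $h$ lies in the cone with probability tending to one. Given $h+Z$, its law is Gaussian with covariance $\tau^2(1+\tau^2)^{-1}I$. Anderson's inequality [1] says that a shift cannot increase the centered Gaussian measure of a symmetric convex set. Hence

$$1-\alpha\le\mathrm{Prob}\big(\tau(1+\tau^2)^{-1/2}\|AZ\|\le r\big).$$

Letting $\tau\to\infty$ proves (3.2).

For a standard normal scalar $z$ and $x\ge\sqrt{\log16}$,

$$\mathrm{Prob}(|z|>x)\ge\sqrt{2/\pi}\,\frac{x}{1+x^2}\,e^{-x^2/2}>e^{-x^2}.$$

Thus (3.2) forces $\|A\|_{op}\le r/\sqrt L$. Also $\mathbb E\|AZ\|^4\le3\|A\|_F^4$, so for $A\neq0$ the Paley–Zygmund inequality gives

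$$\mathrm{Prob}\big(\|AZ\|^2>\tfrac12\|A\|_F^2\big)\ge\tfrac1{12}>\alpha. \tag{3.4}$$

Therefore $\|A\|_F^2\le2r^2$.

The cones with nonempty interior cover almost all of $\mathbb R^p$, which proves the Lipschitz bound. By the Poincaré inequality, the norm in (3.3) has mean at most $\sqrt2\,r$. Concentration now gives (3.3). ∎

It remains to bound the bias. Fix $h$ and a unit vector $u$. For matrices $0\preceq C\preceq I$ put

$$\psi(z)=\langle u,\Phi(h+z)-\Phi(h)\rangle,\qquad b(C)=\mathbb E\,\psi(C^{1/2}Z).$$

The function $b$ is continuous and $b(0)=0$. Our task is to bound $b(I)$.

Since $\Phi$ is homogeneous, $S$ can be used at any noise level $t\ge1$. The rule $S_t(y)=\langle u,\,tS((h+y)/t)-\Phi(h)\rangle$ satisfies

$$\mathrm{Prob}\big(|S_t(z+tZ)-\psi(z)|>tr\big)\le\alpha\quad\text{for all }z. \tag{3.5}$$

Combining this with the concentration of $\psi(C^{1/2}Z)$, we get for $Y\sim\mathcal N(0,C+t^2I)$

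$$\mathrm{Prob}\big(S_t(Y)>b(C)+3tr\big)\le2\alpha,\qquad \mathrm{Prob}\big(S_t(Y)<b(C)-3tr\big)\le2\alpha. \tag{3.6}$$

We need two entropy estimates. First, since $x-\log(1+x)\le x^2/2$ for $x\ge0$, and $C^2\preceq C$,

$$\mathrm{KL}\big(\mathcal N(0,C+t^2I)\,\big\|\,\mathcal N(0,t^2I)\big)\le\frac{\operatorname{tr}C}{4t^4}. \tag{3.7}$$

Second, suppose that a possibly randomized event has probability at least $3/4$ under a law $\pi$ and at most $2\alpha$ under a law $\pi'$. Then data processing gives

$$\mathrm{KL}(\pi\|\pi')\ge\tfrac34\log\tfrac1{2\alpha}-\log2>L/4. \tag{3.8}$$

The next lemma is the classical comparison of a point mass with a diffuse prior, as in lower bounds for estimating a norm [7].

**Lemma 3.2.** *For $0\preceq C\preceq I$ we have $b(C)\le6r\,(1+\operatorname{tr}C/L)^{1/4}$.*

*Proof.* Let $t^4=1+\operatorname{tr}C/L$ and suppose that $b(C)>6tr$. By (3.6), the event $\{S_t(Y)>3tr\}$ has probability at least $3/4$ under $\mathcal N(0,C+t^2I)$ and at most $2\alpha$ under $\mathcal N(0,t^2I)$. Then (3.7) contradicts (3.8). ∎

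At $C=I$ this bound depends on the dimension $p$. We shall instead replace $I$ by a matrix of trace $O(KL/\log K)$. The following lemma measures how much Gaussian noise fits inside the cells of a convex partition.

**Lemma 3.3.** *Let $\mathbb R^p$ be partitioned into at most $M$ convex cells. Let $X$ be standard Gaussian, let $J$ be the index of its cell, and put $\bar X=\mathbb E[X\mid J]$. On a suitable probability space there is a random symmetric matrix $Q$ with $0\prec Q\preceq I$ such that*

$$\mathbb E[-\log\det Q]\le2\log M, \tag{3.9}$$

$$\mathbb E\exp\big(\mathrm i\langle v,X\rangle+\tfrac12v^TQv\big)=\mathbb E\exp\big(\mathrm i\langle v,\bar X\rangle\big)\quad\text{for all }v\in\mathbb R^p. \tag{3.10}$$

*Proof.* Discard the null cells, and let $p_j$ be the Gaussian measure of cell $j$. Caffarelli's theorem [5] states that the Brenier map from the standard Gaussian law to its normalized restriction to a convex set is 1-Lipschitz. Let $\Theta_j$ be this map for cell $j$. It is the gradient of a convex function, so $\nabla\Theta_j$ is symmetric and $0\preceq\nabla\Theta_j\preceq I$ almost everywhere. The change of variables formula for Brenier maps [17] gives, almost everywhere,

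$$-\log\det\nabla\Theta_j(z)=\log(1/p_j)+\tfrac12\big(\|z\|^2-\|\Theta_j(z)\|^2\big).$$

Draw $J$ with probabilities $p_j$, let $(B_t)$ be an independent Brownian motion, and set $X=\Theta_J(B_1)$. The pair $(X,J)$ has the required law. Both $X$ and $B_1$ are standard Gaussian, so

$$\mathbb E[-\log\det\nabla\Theta_J(B_1)]=\sum_jp_j\log(1/p_j)\le\log M .$$

Let $\Gamma_t=\mathbb E[\nabla\Theta_J(B_1)\mid J,(B_\tau)_{\tau\le t}]$. The Clark–Ocone formula, applied conditionally on $J$, gives $X=\bar X+\int_0^1\Gamma_t\,dB_t$. Put $Q=\int_0^1\Gamma_t^2\,dt\preceq I$. Using convexity of $-\log\det$ twice,

$$\mathbb E[-\log\det Q]\le2\int_0^1\mathbb E[-\log\det\Gamma_t]\,dt\le2\log M .$$

This proves (3.9), and shows that $Q\succ0$ a.s.

Finally, by Itô's formula,

$$\exp\Big(\mathrm i\Big\langle v,\bar X+\int_0^t\Gamma_\tau\, dB_\tau\Big\rangle+\frac12\int_0^t\|\Gamma_\tau v\|^2d\tau\Big)$$

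is a local martingale. It is bounded, so its expectations at $t=0$ and $t=1$ agree. This is (3.10). ∎

**Lemma 3.4.** *For every $0\preceq C\preceq I$ there is a deterministic matrix $0\prec Q\preceq I$ with $-\log\det Q\le16\log M$ and*

$$b(C)\le b\big(C^{1/2}(I-Q)C^{1/2}\big)+16K^{1/6}r .$$

*Proof.* Partition the points $x\in\mathbb R^p$ according to the cone of $\Phi$ that contains $h+C^{1/2}x$. The cells are convex. Take $X,J,\bar X,Q$ from Lemma 3.3, and put $C'=C^{1/2}(I-Q)C^{1/2}$. Then $0\preceq C'\preceq I$ and

$$\operatorname{tr}C'\le\operatorname{tr}(I-Q)\le-\log\det Q. \tag{3.11}$$

Let $\chi$ be the indicator of $\{-\log\det Q\le16\log M\}$. By (3.9), $\mathrm{Prob}(\chi=1)\ge7/8$.

*Step 1: replacing $X$ by $\bar X$ preserves the bias.* The function $\psi(C^{1/2}\,\cdot)$ is affine on the closure of each cell, and $\bar X$ lies in the closure of cell $J$. Therefore

$$\psi(C^{1/2}\bar X)=\mathbb E[\psi(C^{1/2}X)\mid J].$$

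This variable has mean $b(C)$. Its variance is at most $r^2$, by Lemma 3.1 and the Poincaré inequality. So it is at least $b(C)-4r$ with probability at least $15/16$.

*Step 2: a noisy observation of $C^{1/2}\bar X$.* Let $s=2K^{1/6}$ and $t=\sqrt2\,s$, and define

$$U=C^{1/2}X+(s^2I-C)^{1/2}Z_1,\qquad V=(s^2I+C')^{1/2}Z_2 .$$

Given $(X,Q)$, the sum $U+V$ is Gaussian with mean $C^{1/2}X$ and covariance $t^2I-C^{1/2}QC^{1/2}$. By (3.10), it has the same characteristic function as $C^{1/2}\bar X+tZ$. Step 1 and (3.5) show that the event

$$\mathcal A=\{\chi=1,\ S_t(U+V)\ge b(C)-4r-tr\}$$

has probability at least $1-\frac18-\frac1{16}-\alpha\ge\frac34$.

*Step 3: $U$ carries little information about $(V,\chi)$.* Given $(X,Q)$, the vector $V$ has law $\mathcal N(0,s^2I+C')$. By (3.7), (3.11) and (3.9),

$$\mathcal I(X;V)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,s^2I+C')\,\big\|\,\mathcal N(0,s^2I)\big)\le\frac{\log M}{2s^4}.$$

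Adjoining $\chi$ to $V$ adds at most $\log2$.

Jointly with $(X,V,\chi)$, the vector $U/s$ has the same law as $C^{1/2}X_s+(I-C)^{1/2}Z_3$, with $X_s$ as in (3.1). Data processing and (3.1) give

$$\mathcal I\big(U;(V,\chi)\big)\le\frac{\log M}{2s^6}+\frac{\log2}{s^2}\le\frac L{128}+\frac L{16}<\frac L4. \tag{3.12}$$

*Step 4: decoupling.* Replace $U$ by an independent copy $U'\sim\mathcal N(0,s^2I)$. The left side of (3.12) is the relative entropy of the law of $(U,V,\chi)$ with respect to that of $(U',V,\chi)$. By (3.8), the event $\mathcal A$ still has probability greater than $2\alpha$ after the replacement.

Given $Q$, however, $U'+V$ has law $\mathcal N(0,C'+t^2I)$. By (3.6), some value of $Q$ with $\chi=1$ must therefore satisfy

$$b(C)-4r-tr\le b(C')+3tr .$$

Since $4+4t\le16K^{1/6}$, the lemma follows. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $0<\alpha\le1/16$ and let the target have an $M$-piece expansion. This includes the stationary point under Assumption 2.1, with $M=2^k$, and the optimal value under Assumption 2.2. With $K$ as in (1.2), every estimator $T$ satisfies*

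$$\rho_\alpha(T)\ \ge\ \frac1{100}\Big(\frac{\log K}{K}\Big)^{1/4}\rho_\alpha(\hat\theta).$$

*If $M=1$, then $\rho_\alpha(T)\ge\rho_\alpha(\hat\theta)$.*

*Proof.* By Proposition 2.2, it suffices to bound $r_\alpha(\Phi)$ in terms of $r$. If $M=1$, then (3.2) gives $r_\alpha(\Phi)\le r$.

In general, note that $\log M\le KL$. Lemma 3.4 at $C=I$, together with (3.11), yields a matrix $C_1$ with

$$\operatorname{tr}C_1\le16KL,\qquad b(I)\le b(C_1)+16K^{1/6}r .$$

Put $\kappa=K^{1/5}r/(KL)$, and let $C_*$ maximize $b(C)-\kappa\operatorname{tr}C$ over $0\preceq C\preceq I$. Then

$$b(C_1)\le b(C_*)+\kappa\operatorname{tr}C_1\le b(C_*)+16K^{1/5}r .$$

We claim that $C_*$ has small trace. Let $Q$ be given by Lemma 3.4 at $C_*$. By maximality,

$$b(C_*)-16K^{1/6}r\le b\big(C_*^{1/2}(I-Q)C_*^{1/2}\big)\le b(C_*)-\kappa\operatorname{tr}(C_*Q).$$

Hence $\operatorname{tr}(C_*Q)\le16K^{-1/30}KL$.

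For $0<\tau<1$, checking each eigenvalue of $Q$ shows that

$$I\preceq\frac Q\tau+\frac{-\log Q}{\log(1/\tau)} .$$

Take $\tau=K^{-1/60}$ and take the trace against $C_*$. We have $\operatorname{tr}(C_*(-\log Q))\le-\log\det Q\le16KL$ and $K^{-1/60}\le60/\log K$. Thus

$$\operatorname{tr}C_*\le16KL\Big(K^{-1/60}+\frac{60}{\log K}\Big)\le\frac{1920\,KL}{\log K}.$$

Apply Lemma 3.2 to $C_*$, and use $K^{1/5}\le(5K/\log K)^{1/4}$ and $K/\log K\ge1$. We obtain

$$b(I)\le32K^{1/5}r+6r\Big(1+\frac{1920K}{\log K}\Big)^{1/4}\le88\Big(\frac K{\log K}\Big)^{1/4}r .$$

Since $u$ and $h$ were arbitrary, this bounds $\|\mathbb E\Phi(h+Z)-\Phi(h)\|$ for every $h$. Adding the fluctuation bound (3.3) gives $r_\alpha(\Phi)\le100(K/\log K)^{1/4}r$. ∎

The theorem applies to the regularized and smoothed schemes of [18] with any data-dependent choice of parameter, and to averages over batches, provided the total sample is i.i.d. of size $N$. It does not cover other designs, such as Latin hypercube sampling.

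## 4. Programs Attaining the Bound

The SAA estimate of a Euclidean norm has a large bias that is easy to remove. We use this known effect (compare [7]) by approximating the norm with few complementarity constraints. The next lemma is the construction of Ben-Tal and Nemirovski [3], with their inequalities replaced by equations.

**Lemma 4.1.** *Let $d\ge2$ be a power of two, let $\nu\ge1$ be an integer, and let $k\ge d(\nu+4)$. There are linear forms $\ell_0,\dots,\ell_k$ such that the functions of $h\in\mathbb R^d$ defined by*

$$y_j=|\ell_j(h,y_1,\dots,y_{j-1})|\quad(1\le j\le k),\qquad \varphi(h)=\ell_0(h,y_1,\dots,y_k)$$

*are 1-Lipschitz and satisfy*

$$(1-4^{-\nu}/2)\|h\|\le\varphi(h)\le\|h\|. \tag{4.1}$$

*There are $2^k$ unit vectors $a_J$ such that, for each $h$, $\varphi(h)$ is one of the numbers $\langle a_J,h\rangle$. Each $y_j$ is nonzero for almost every $h$.*

*Proof.* We transform $h$ in place. To *fold* two coordinates to depth $e$, first replace both by their absolute values. Then, for $j=1,\dots,e$, rotate the pair through $-\pi/2^{j+1}$ and take the absolute value of its second coordinate. This uses $e+2$ absolute values. It preserves the length of the pair and leaves its polar angle in $[0,\pi/2^{e+1}]$.

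In round $i=1,\dots,\log_2d$, pair the surviving coordinates, fold each pair to depth $\nu+i$, and let its first coordinate survive. Let $\varphi$ be the last survivor. The number of absolute values used is at most

$$\sum_{i\ge1}d\,2^{-i}(\nu+i+2)=d(\nu+4).$$

Repeat the absolute value of the output until exactly $k$ have been used, and call the results $y_1,\dots,y_k$ in order. Inequality (4.1) follows from

$$\prod_{i\ge1}\cos\frac{\pi}{2^{\nu+i+1}}\ge1-\frac{\pi^2}{24}\,4^{-\nu}.$$

Every operation is 1-Lipschitz. Once the $k$ signs are fixed, every operation is an orthogonal map. These two facts give the remaining claims. ∎

**Lemma 4.2.** *Let $\varphi$ be positively homogeneous and 1-Lipschitz, and let it satisfy (4.1). Suppose that $4^{-\nu}d\le L\le d$, and put*

$$S(y)=\varphi(y)-\|y\|+\sqrt{(\|y\|^2-d)_+}\,.$$

*For every $h$, with probability at least $1-\alpha$,*

$$|S(h+Z)-\varphi(h)|\le9.5\,(dL)^{1/4}\quad\text{and}\quad\|Z\|^2\le8d .$$

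*On the other hand, $\mathrm{Prob}(\varphi(Z)>\sqrt{d/8})>\alpha$.*

*Proof.* Almost everywhere, $\|\nabla\varphi(h)\|\le1$ and $\langle\nabla\varphi(h),h\rangle=\varphi(h)$. By (4.1),

$$\big\|\nabla\varphi(h)-h/\|h\|\big\|^2\le4^{-\nu}.$$

So $\varphi-\|\cdot\|$ is $2^{-\nu}$-Lipschitz.

Let $z=\langle h,Z\rangle/\|h\|$, with $z=0$ if $h=0$, and let $\omega=\|Z\|^2-d$. Then $\|h+Z\|^2-d=\|h\|^2+2\|h\|z+\omega$. The function $x\mapsto\sqrt{x_+}$ is $\frac12$-Hölder with constant one, and $|\sqrt{(a^2+2az)_+}-a|\le2|z|$ for $a\ge0$. Therefore

$$|S(h+Z)-\varphi(h)|\le2|z|+\sqrt{|\omega|}+2^{-\nu}\|Z\| .$$

By the standard Gaussian and chi-square tail bounds, outside an event of probability at most $4e^{-2L}\le\alpha$,

$$|z|\le2\sqrt L,\qquad|\omega|\le2\sqrt{2dL}+4L\le7\sqrt{dL}.$$

In that case $\|Z\|^2\le8d$, and the error is at most $(4+\sqrt7+\sqrt8)(dL)^{1/4}$.

The last claim follows from $\varphi(Z)\ge\|Z\|/2$ and (3.4) with $A=I$. ∎

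In both examples below, $\xi\sim\mathcal N(0,I_d)$ under $P$, so we may take $\eta=\xi$. Let $\bar\xi_N$ and $\hat\Sigma_N$ be the sample mean and covariance, and define the correction

$$D_N=\|\bar\xi_N\|-\sqrt{\big(\|\bar\xi_N\|^2-\operatorname{tr}\hat\Sigma_N/N\big)_+}\,.$$

**Example 4.1.** Let $x=(x_0,\dots,x_k)\in[-1,1]^{k+1}$. Write $\ell_j(x,\xi)$ for the form $\ell_j$ of Lemma 4.1 evaluated at $h=\xi$ and $y_i=kx_i$. Consider

$$\begin{array}{ll}\min & x_0\\ \text{s.t.} & 0\le\mathbb E[kx_j-\ell_j(x,\xi)]\perp\mathbb E[kx_j+\ell_j(x,\xi)]\ge0,\quad j=1,\dots,k,\\ & 0\le\mathbb E[x_0-\ell_0(x,\xi)]\perp1\ge0 .\end{array}$$

The $j$-th constraint says that $kx_j=|\mathbb E[\ell_j(x,\xi)]|$. So if $\xi$ has a small mean $h$, the only feasible point is

$$\Phi(h)=\big(\varphi(h),\,y_1(h)/k,\dots,y_k(h)/k\big).$$

Under $P$ this point is $x^*=0$, and it has exactly $k$ biactive indices. With $x_0$ ordered last, every branch Jacobian is triangular with diagonal $(k,\dots,k,1)$. Thus Assumption 2.1 holds as in case (ii). By Lemma 4.1, the SAA solution satisfies LSC almost surely whenever it exists. Let $T_N$ be the SAA solution with $D_N$ subtracted from its coordinate $x_0$.

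**Example 4.2.** Index the vectors $a_J$ of Lemma 4.1 by the vertices of $\{0,1\}^k$, and let $a(x)$ be their multilinear interpolant. On $\mathcal X=[-1,2]^k$ consider

$$\begin{array}{ll}\min & \mathbb E\big[\sum_{i=1}^kx_i(x_i-1)-\langle a(x),\xi\rangle\big]\\ \text{s.t.} & 0\le x_i\perp1-x_i\ge0,\quad i=1,\dots,k .\end{array}$$

Under $P$ the objective is strictly convex, and all $2^k$ feasible points are optimal. Each satisfies LSC. The active constraint Jacobian is square and nonsingular, so $W$ is nonsingular. Thus Assumption 2.2 holds with $m=k$ and $M=2^k$.

When $\xi$ has mean $h$, the optimal value is $-\tilde\varphi(h)$, where $\tilde\varphi(h)=\max_J\langle a_J,h\rangle$. This function is homogeneous and 1-Lipschitz. It satisfies (4.1), because $\varphi\le\tilde\varphi\le\|\cdot\|$. Let $T_N$ be the SAA optimal value plus $D_N$.

**Theorem 4.1.** *There are absolute constants $c$ and $K_0$ with the following property. Let $0<\alpha\le1/16$ and $M=2^k$, and suppose that $K\ge K_0$. Then $d$ and $\nu$ can be chosen so that, in both Example 4.1 and Example 4.2, $0<\rho_\alpha(\hat\theta)<\infty$ and*

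$$\rho_\alpha(T)\le c\,\Big(\frac{\log K}K\Big)^{1/4}\rho_\alpha(\hat\theta).$$

*Proof.* Let $\nu=\lceil\log_2K\rceil$, and let $d$ be the largest power of two not exceeding $k/(\nu+4)$. For large $K_0$ we have $KL\le k\le2KL$. Hence

$$\frac dL\ge\frac K{2(\nu+4)}\ge1,\qquad 4^{-\nu}d\le\frac{2KL}{K^2}\le L .$$

So Lemmas 4.1 and 4.2 apply.

Since $\operatorname{tr}\hat\Sigma_N\to d$ in probability,

$$\sqrt N\,D_N=\|Y_N\|-\sqrt{(\|Y_N\|^2-d)_+}+o_P(1).$$

By Proposition 2.2(a), all the radii can therefore be computed in the Gaussian limit.

On the event of Lemma 4.2, the corrected scalar has error at most $9.5(dL)^{1/4}$. In Example 4.1, the other $k$ coordinates have total error at most $\|Z\|/\sqrt k\le\sqrt{8/5}\le(dL)^{1/4}$ on the same event. Thus $\rho_\alpha(T)\le10(dL)^{1/4}$ in both examples.

The last claim of Lemma 4.2 gives $\rho_\alpha(\hat\theta)\ge\sqrt{d/8}$, and this radius is finite because $\Phi$ is Lipschitz. The ratio of the two radii is at most $10\sqrt8\,(L/d)^{1/4}$, and $L/d\le2(\nu+4)/K=O(\log K/K)$. ∎

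For $K<K_0$, Theorem 3.1 bounds the saving by an absolute constant, and SAA itself attains the saving $1$. Hence, for all $k$ and all $\alpha\le1/16$, the largest saving in sample size for either target with $M=2^k$ is of order $\sqrt{K/\log K}$.

In particular, once $\alpha\le1/M$, no method improves on SAA by more than an absolute constant factor. At a fixed confidence level the possible gain is unbounded. For the optimal value, this is so even when every minimizer satisfies the nondegeneracy conditions of [18].

We have not optimized the constants, and the comparison is asymptotic in $N$ for each fixed program. We do not know whether the bound for stationary points is also attained within case (iii) of Section 2.2.
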